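# The Price of Three-Body Interactions for Stable Deep Pairwise Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network on point clouds can be enriched by stacking pairwise layers, or by letting more points interact within a layer. We determine the exchange rate between these two resources on Match3, the task of detecting three points out of $N$ that sum to zero modulo a large enough polynomial in $N$. One three-body layer with one head solves it. We consider pairwise networks of unlimited width, with arbitrarily sharp attention, whose answer is stable under errors of a fixed relative size in their averages. At depth $L\ge2$, the number of heads they need is $N^{1/(2L-2)}$, up to logarithmic factors. The same holds for unique hard attention, without a stability assumption. Consequently, a softmax transformer of constant depth that solves Match3 with unit margin needs polynomially many heads or polynomially large norms, whatever its dimension and precision. This proves the constant-depth, norm-bounded form of a conjecture of Sanford, Hsu and Telgarsky. The result extends to every interaction order. We also give a Wasserstein-Lipschitz three-body functional on which stable stacks of unweighted pairwise blocks need depth linear in $N$.

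## 1 Introduction

Many architectures for unordered data repeat one operation: each point averages a function of itself and of another point. De Bie, Peyré and Cuturi (2018) formulated it on random vectors as the elementary block $X\mapsto\mathbb E_{X'}f(X,X')$. Self-attention is its weighted version. These authors proved universality in two ways, by composing such blocks and by tensorizing the input so that many points interact at once. They left the comparison of the two mechanisms open.

The first case of this comparison asks whether a deep pairwise network can imitate one three-body layer. It matters in practice, since the layers cost $N^2$ and $N^3$ evaluations on $N$ points. It is difficult because exact averages can count, so that deep networks simulate threshold circuits, against which few lower bounds are known. The random-vector viewpoint offers a way around this. A robust network keeps its answer when its expectations are estimated by sampling, and a sampled network cannot count exactly.

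### 1.1 Previous works

**Networks on sets and measures.** Lower bounds on the latent dimension are known for a single pooling step (Wagstaff et al., 2022; Syed et al., 2026). Zweig and Bruna (2022) separate one-body from two-body pooling for analytic activations. These results do not allow the points to update their own states over several layers.

**Three-body tasks for attention.** Sanford, Hsu and Telgarsky (2023) introduced Match3 and proved it hard for one attention layer. They conjectured that a multi-layer transformer needs polynomial width, depth, embedding dimension or bit complexity. Their multi-layer bounds concern a variant with an additional graph input. Kozachinskiy et al. (2025) treat one layer with infinite precision. For several layers, Saha et al. (2026) prove hardness of a related task under the 3-OV hypothesis, and Yu et al. (2026) predict it from a model of information propagation. The unconditional depth separations of Chen et al. (2024) use a causal mask.

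**Sensitivity and planting.** Hahn (2020) applied restrictions to hard attention, and Hao et al. (2022) placed it in $\mathsf{AC}^0$. Our sensitivity estimate combines the switching lemma (Håstad, 1986; Razborov, 1995), its round-by-round use for parallel machines (Beame and Håstad, 1989), and the Fourier argument of Linial et al. (1993). The idea of tracking how gates depend on the parts of a planted structure is due to Rossman (2008). A gate count is not enough here, since one pairwise layer already examines all $N^2$ pairs. Our error model is that of statistical queries (Kearns, 1998), for which Feldman and Ghazi (2017) separate successive orders using finite fields.

### 1.2 Contributions

Our first contribution is an unconditional multi-layer lower bound for stable networks of order $k$ on matching tasks of order $r>k$ (Theorem 1). It allows any width, positional encoding and mask. For $r\le2k-1$ and fixed tolerance, it is attained up to logarithmic factors (Theorem 2). The key step is Proposition 4: a selection that is unchanged by every incomplete planting is unchanged by the complete one.

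Our second contribution is the resulting bound for softmax transformers in exact arithmetic (Corollary 1). It restricts the magnitude of the weights rather than their number of bits, so it does not settle the original conjecture.

Our last contribution consists of two further separations for stable networks. For unweighted blocks, a Lipschitz functional of order $k+1$ forces depth times heads to be linear in $N$ (Theorem 3). In the other direction, no fixed order compensates for one missing layer without polynomially many heads (Theorem 4).

### 1.3 Notations

We write $[N]=\{1,\dots,N\}$. An input is a cloud $x\in\mathcal X^N$, where $\mathcal X$ is finite, and its law is $\alpha_x=\frac1N\sum_i\delta_{x_i}$. The cloud $x^{a\leftarrow y}$ is obtained by replacing $x_a$ with $y$. For $J=(j_1,\dots,j_k)\in[N]^k$, we set $z_J=(z_{j_1},\dots,z_{j_k})$. We denote by $\mathbb B$ the closed unit ball of a Euclidean space of arbitrary dimension.

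## 2 Stable Deep Architectures

This section defines the networks under study and reduces the stable ones to a discrete model.

### 2.1 Weighted Blocks

**Definition 1** (Network of order $k$). A network of order $k$, with depth $L$ and $H$ heads, starts from states $z_i^0=E_i(x_i)$. For each layer $t$, head $h$ and position $i$, it has a fixed nonempty mask $\mathcal J\subset\{J\in[N]^k:j_1=i\}$, real logit maps $s_J$ and value maps $v_J$ into $\mathbb B$. It computes
$$
\mu^t_{i,h}=\frac{\sum_{J\in\mathcal J}e^{s_J(z_J^{t-1})}\,v_J(z_J^{t-1})}{\sum_{J\in\mathcal J}e^{s_J(z_J^{t-1})}},
\qquad
z_i^t=\Phi_{t,i}\big(z_i^{t-1},\mu^t_{i,1},\dots,\mu^t_{i,H}\big). \tag{1}
$$
Its output at position $i$ is $\psi_i(z_i^L)\in\mathbb R$. The state spaces and all the maps are arbitrary, and may depend on $N$. The network is *pairwise* if $k=2$.

**Remark 1** (Elementary blocks). Call a network *unweighted* if its masks are full and its logits vanish. With $k=2$ and $H=1$, this covers the elementary blocks of de Bie et al., after scaling their bounded interaction maps into $\mathbb B$. Larger $k$ gives their higher-order blocks, that is, a tensorization followed by an integration.

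**Remark 2** (Attention). Softmax attention has $k=2$, bilinear logits and linear values. No bound on the logits is imposed in (1).

### 2.2 Stability

**Definition 2** (Stable computation). Let $0<\tau\le1$. In a *$\tau$-run*, each message may be replaced by any vector of $\mathbb B$ within distance $\tau$ of the average (1), evaluated on the current states. A network performs a task *$\tau$-stably* if all its $\tau$-runs do.

Suppose now that the state spaces are metric, and equip products with the maximum distance. A network is *$B$-Lipschitz*, for $B\ge1$, if all the maps $s_J,v_J,\Phi_{t,i},\psi_i$ are.

**Proposition 1** (Lipschitz networks are stable). *For a $B$-Lipschitz network and $\tau=(3B^2)^{-L}$, the outputs of any $\tau$-run are within $1/2$ of the exact outputs.*

*Proof.* Let $e_t$ be the largest distance between an exact state and the corresponding perturbed state at layer $t$. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, so the messages of layer $t$ differ by at most $3Be_{t-1}+\tau$. Hence $e_t\le3B^2e_{t-1}+B\tau$. Since $e_0=0$, this gives $Be_L\le\tau(3B^2)^L/2$. ∎

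**Remark 3** (An assumption is needed). One exact average of one-hot values reveals $\alpha_x$. With unlimited width and no stability requirement, one layer therefore computes every function of $(x_i,\alpha_x)$.

### 2.3 Stable Networks as Random Selections

**Definition 3** (Selection network). A selection network of order $k$ with $Q$ heads computes *records*, starting from $Z_i^0=(i,x_i)$. Each head $q$ of layer $t$ has a fixed strict total order on $k$-tuples of records of layer $t-1$. Its *winner* $W^t_{i,q}$ at position $i$ is the largest of the tuples $Z_J^{t-1}$ with $j_1=i$. Then
$$
Z_i^t=(Z_i^{t-1},W^t_{i,1},\dots,W^t_{i,Q}).
$$
The output at $i$ is any function of $Z_i^L$. A *random* selection network is drawn independently of the input.

Each record contains its own position, so the competing tuples are distinct.

**Remark 4** (Hard attention and max-pooling). Unique hard attention, with ties broken by position, is a special case, because its states are functions of the records. So is max-pooling, with one head per pooled channel.

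**Proposition 2** (Sampling). *For any network as in Definition 1 and any $\tau\in(0,1]$, there is a random selection network of the same order and depth, with*
$$
Q=H\big\lceil8\tau^{-2}\log(3NLH)\big\rceil
$$
*heads, that on each input returns the outputs of a $\tau$-run with probability at least $2/3$.*

*Proof.* Replace each average (1) by the mean of $n=Q/H$ values, sampled independently according to its weights. Given the earlier layers, the expected error is at most $n^{-1/2}\le\tau/2$. Changing one sample changes the error by at most $2/n$. By McDiarmid's inequality, the error exceeds $\tau$ with probability at most $e^{-n\tau^2/8}\le1/(3NLH)$. A union bound over the messages gives a $\tau$-run with probability at least $2/3$.

Draw each sample by the Gumbel-max rule: maximize $s_J(z_J)+\gamma_J$ over the mask, with a fresh family of independent standard Gumbel variables $\gamma_J$. Fix all these variables. If the states at layer $t-1$ are functions of the records, these scores order the tuples of records. Put tuples outside the mask last and break ties in any fixed way. The samples are then the winners, so the states at layer $t$ are again functions of the records. ∎

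## 3 Theoretical Analysis

The lower bound follows how the records react when a solution is planted one point at a time.

### 3.1 The Matching Task

**Zero-sum tuples.** Let $\mathcal X=\mathbb Z_M$ and $r\ge3$. Position $i$ is *matched* if
$$
x_i+x_{j_2}+\dots+x_{j_r}=0\quad\text{for some }j_2,\dots,j_r\in[N].
$$
The task $\mathrm{Match}_r$ is to output a positive number at matched positions and a negative number elsewhere. One head of order $r$ solves it $\frac12$-stably. Give zero-sum tuples weight $4N^{r-1}$ and value $1$, and give the others weight $1$ and value $-1$. The message is then at least $3/5$ at matched positions, and equals $-1$ elsewhere.

Our lower bound requires less. We say that a network *detects matches* if its output is positive at every matched position, and negative everywhere when no position is matched. This also covers classifiers, which give the same output at all positions.

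**The planting cube.** Given $x$, distinct positions $a_1,\dots,a_r$ and values $y_1,\dots,y_r$, define $x^S$ for $S\subset[r]$ by replacing $x_{a_b}$ with $y_b$ for all $b\in S$. Each record becomes a function $Z(S)=Z(x^S)$ on the cube of subsets of $[r]$. It is *sensitive to $b$ at $S$* if $Z(S\triangle\{b\})\ne Z(S)$. It is *unary* if it depends on at most one coordinate of the cube. A set $S$ is *proper* if $S\ne[r]$.

### 3.2 Regularity of Selections

**Sensitivity.** For a function $Z$ on $\mathbb Z_M^N$, let
$$
\sigma_Z(x)=\sum_{a=1}^N\mathbb P_y\big(Z(x^{a\leftarrow y})\ne Z(x)\big),
$$
where $y$ is uniform. The next estimate is proved in Appendix B.

**Proposition 3** (Sensitivity of records). *Let $N,M\ge2$ and $D=3\lceil\log_2(MN^3)\rceil$. In a selection network of order $k$ with $Q$ heads, every record $Z=Z_i^t$ with $t\le N$ satisfies, for uniform $x$,*
$$
\big(\mathbb E\,\sigma_Z(x)^2\big)^{1/2}\le K_t:=2D\,(32kDQ)^t .
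$$

**Completion.** The following deterministic statement is where the interaction order matters.

**Proposition 4** (Completion of the cube). *Let $2\le k<r$, and suppose that all records of layer $t-1$ are unary. Fix $i\in[N]$ and $b\in[r]$. If $Z_i^t(S)=Z_i^t(\{b\})$ for all proper $S\ni b$, then $Z_i^t([r])=Z_i^t(\{b\})$.*

*Proof.* Fix a head, and let $J^*$ be its winning tuple of positions at $\{b\}$. By assumption, $J^*$ wins with the same records at every proper $S\ni b$.

For $c\ne b$, the set $\{b,c\}$ is proper because $r\ge3$. A unary record that depends on $c$ takes different values at $\{b\}$ and $\{b,c\}$. Hence the records in $Z^{t-1}_{J^*}$, including $Z_i^{t-1}$, depend on no coordinate other than $b$. In particular, they take the same values at $[r]$ and at $\{b\}$.

Let $J=(i,j_2,\dots,j_k)$ be a competitor. The records of $j_2,\dots,j_k$ together depend on at most $k-1\le r-2$ coordinates. Choose $c\ne b$ outside these coordinates. Both $Z_J^{t-1}$ and $Z_{J^*}^{t-1}$ take the same values at $[r]$ as at $[r]\setminus\{c\}$, where $J^*$ wins. So $J^*$ beats $J$ at $[r]$. This holds for every competitor and every head. ∎

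### 3.3 Separation Theorems

**Lower bound.** We can now state the main result.

**Theorem 1.** *For every $r\ge3$ there is $c_r>0$ such that the following holds whenever $2\le k<r$, $N\ge r$, $M\ge6rN^r$ and $L\ge2$.*

*(a) Suppose that a random selection network of order $k$ and depth $L$ detects matches, each required output being correct with probability at least $2/3$. Then*
$$
Q\ge c_r\,\frac{N^{1/(2L-2)}}{\log^2M}.
$$

*(b) Suppose that a network of order $k$ and depth $L$ detects matches $\tau$-stably. Then*
$$
H\ge c_r\,\tau^2\,\frac{N^{1/(2L-2)}}{\log^3M}.
$$

*Proof.* We may assume $L,H\le N$, since the claims are otherwise trivial for small $c_r$. Then (b) follows from (a) and Proposition 2, after decreasing $c_r$.

To prove (a), first fix a deterministic selection network. Draw independently a uniform cloud $x$, a uniform tuple $(a_1,\dots,a_r)$ of distinct positions, and a uniform solution of $y_1+\dots+y_r=0$. Any $r-1$ of the $y_b$ are independent and uniform.

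(i) *Two rare events.* Suppose that $b\ne c$ and that $S\cup\{b,c\}$ is proper. Then $x^S$ is uniform and independent of the positions. Its neighbors in directions $b$ and $c$ are obtained by resampling the entries $a_b$ and $a_c$ independently. Therefore
$$
\mathbb P\big(Z_i^t\text{ is sensitive to both }b\text{ and }c\text{ at }S\big)\le\frac{K_t^2}{N(N-1)}.
$$
Let $\mathcal E_1$ be the event that this occurs for some $i$, some $1\le t\le L-1$ and some such $S,b,c$. Since $\sum_{t\le L-1}K_t^2\le2K_{L-1}^2$,
$$
\mathbb P(\mathcal E_1)\le\frac{2^rr^2K_{L-1}^2}{N-1}.
$$
Let $\mathcal E_2$ be the event that $Z^L_{a_1}(S)\ne Z^L_{a_1}(S\cup\{b\})$ for some $S\ni1$ and $b\notin S$ with $S\cup\{b\}$ proper. Conditioning on $a_1$ gives in the same way
$$
\mathbb P(\mathcal E_2)\le\frac{2^rrK_L}{N-1}.
$$

(ii) *Outside $\mathcal E_1$, all records up to layer $L-1$ are unary.* We use the following fact: a function on a cube that is nowhere sensitive to two coordinates is unary. Indeed, suppose that it changes along an edge in direction $b$. Neither endpoint is sensitive to another direction, so it also changes along all adjacent parallel edges. By connectedness it is sensitive to $b$ everywhere, and thus to nothing else.

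The records of layer $0$ are unary. Assume that those of layer $t-1$ are, and let $Z=Z_i^t$ with $t\le L-1$. By the fact above, $Z$ is unary on each facet $\{S:c\notin S\}$. Moreover, at most one $b$ satisfies $Z(\{b\})\ne Z(\emptyset)$. Take this $b$, or any $b$ if there is none. Every such facet contains $\emptyset$, so on it $Z$ can depend only on $b$. Thus $Z(S)=Z(S\cap\{b\})$ for all proper $S$. Proposition 4 extends this identity to $S=[r]$, so $Z$ is unary.

(iii) *The planted match goes unnoticed.* Outside $\mathcal E_2$, the record $Z^L_{a_1}$ is constant on the proper sets containing $1$. Outside $\mathcal E_1\cup\mathcal E_2$, Proposition 4 gives it the same value at $[r]$. As $L\ge2$, we have $K_L\le K_{L-1}^2$, whence
$$
\mathbb P\Big(Z^L_{a_1}(x^{[r]})\ne Z^L_{a_1}(x^{\{1\}})\Big)\le\frac{2^{r+1}r^2K_{L-1}^2}{N-1}. \tag{2}
$$
By averaging, (2) also holds for random selection networks.

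(iv) *Conclusion.* Position $a_1$ is matched in $x^{[r]}$, so its output is positive with probability at least $2/3$. The cloud $x^{\{1\}}$ is uniform. Each of its $N^r$ tuples, with or without repetitions, sums to zero with probability at most $r/M$. It therefore has a match with probability at most $1/6$, and its output at $a_1$ is positive with probability at most $1/3+1/6$.

The left side of (2) is thus at least $1/6$. This yields
$$
4D^2(32kDQ)^{2L-2}\ge\frac{N-1}{12\cdot2^rr^2}.
$$
Taking the $(2L-2)$-th root and using $D=O(\log M)$ proves (a). ∎

**Upper bound.** The proof shows that some records must depend on two planted points before the last layer. It suffices for each position to collect about $\sqrt N$ points.

**Theorem 2.** *Let $2\le k<r\le2k-1$, and let $N,M,L\ge2$. There is a network of order $k$ and depth $L$, with at most $2N^{1/(2L-2)}$ heads, that solves $\mathrm{Match}_r$ $\frac12$-stably. There is also a selection network solving it with these parameters.*

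*Proof.* Let $g=\lceil N^{1/(2L-2)}\rceil$ and $R=g^{L-1}$, and read positions modulo $N$. At layer $t\le L-1$, position $i$ copies the states of the positions $i+lg^{t-1}$ and $i-lRg^{t-1}$, for $1\le l<g$. This takes $2(g-1)$ heads, each with a singleton mask and one-hot values. Rounding to the nearest basis vector corrects errors of size $1/2$.

Position $i$ then knows $x_{i+u}$ and $x_{i-Ru'}$ for all $0\le u,u'<R$. Since $R^2\ge N$, the differences $u+Ru'$ cover $\mathbb Z_N$. Every pair of points is therefore known to some position, and any $r-1\le2(k-1)$ points are known jointly to $k-1$ positions.

The last layer gives weight $4N^{k-1}$ and value $1$ to the tuples that know a match for $i$, and weight $1$ and value $-1$ to the others. Its message is at least $3/5$ if $i$ is matched, and equals $-1$ otherwise. The selection network ranks the former tuples above the latter. ∎

For $M\ge6rN^r$ polynomial in $N$ and fixed $\tau\le1/2$, the two theorems agree up to a factor $O(\log^3N)$. With polylogarithmically many heads, depth $\Omega(\log N/\log\log N)$ is necessary, and depth $O(\log N)$ suffices with two heads.

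## 4 Applications

We apply the bound to transformers, and then give two complementary separations.

### 4.1 Softmax transformers

A network has *unit margin* if its required outputs are at least $1$ in absolute value. Proposition 1 and Theorem 1 give the following statement about exact computation.

**Corollary 1.** *Under the hypotheses of Theorem 1, a $B$-Lipschitz network of order $k$ and depth $L$ that detects matches with unit margin satisfies*
$$
H\,(3B^2)^{2L}\ge c_r\,\frac{N^{1/(2L-2)}}{\log^3M}.
$$
*In particular, if $r$ and $L$ are fixed and $M$ is polynomial in $N$, then $\max(H,B)\ge N^{1/(8L^2)}$ for large $N$.*

Consider a softmax transformer whose embeddings and attention matrices have norm at most $\beta\ge1$. Suppose that its pointwise maps, including normalizations and read-out, are $\beta$-Lipschitz with norm at most $\beta$ at the origin. Its states stay in a ball of radius $(2\beta H)^{O(L)}$. After rescaling the values into $\mathbb B$, it is a $B$-Lipschitz network with $B=(2\beta H)^{O(L)}$. At fixed depth, solving Match3 with unit margin therefore requires
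$$
\max(H,\beta)\ge N^{\Omega(1/L^3)},
$$
in any embedding dimension. The excluded range includes very sharp attention, since logits of order $\log N$ already isolate one point.

### 4.2 Lipschitz functionals of measures

Match3 can depend on a single point of the cloud. For unweighted blocks, a separation holds for a target that is regular in the Wasserstein distance, and it persists to much greater depth. The proof is in Appendix C.

**Theorem 3.** *Let $k\ge2$, $N=2^m\ge2k^2$ and $d=2m$. There is a $2$-Lipschitz kernel $\kappa:([0,1]^d)^{k+1}\to[-1,1]$ with the following property. Suppose that an unweighted network of order $k$ $\tau$-stably approximates*
$$
\mathcal F(\alpha_x)=\int\kappa\,\mathrm d\alpha_x^{\otimes(k+1)}
$$
*within $1/2$, at every position and for every $x\in(\{0,1\}^d)^N$. Then $LH\ge\tau^3N/(80k^3)$.*

The functional $\mathcal F$ is $2(k+1)$-Lipschitz for $W_1$, and one tensorization followed by an integration computes it. At fixed tolerance, a stack of unweighted blocks of order $k$ needs depth exponential in $d$.

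### 4.3 The gain of one more layer

Let $\mathrm{Tree}_{L+1,w}$ be the complete formula with $L+1$ alternating levels of OR and AND gates of fan-in $w$. It has $N=w^{L+1}$ input bits. A network computes it if the sign of the output at position $1$ gives its value.

**Theorem 4.** *A pairwise network of depth $L+1$ with one head computes $\mathrm{Tree}_{L+1,w}$ $\frac12$-stably. For fixed $k\ge2$ and $L\ge1$, there is $c>0$ such that, for infinitely many $w$, every network of order $k$ and depth $L$ that computes it $\tau$-stably has $H\ge\tau^2N^c$.*

Appendix D derives this from Proposition 2 and the circuit depth hierarchy of Rossman, Servedio and Tan (2015).

## Conclusion

Stable networks can be evaluated by sampling, and this makes multi-layer lower bounds accessible at unlimited width. For Match3, depth helps a stable pairwise network essentially as much as it helps to collect $\sqrt N$ points at each position. The case of networks that exploit very accurate averages through large weights remains open, as does the sharp exponent for $r\ge2k$.

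# Supplementary

## A Useful Results

**Random restrictions.** A *$p$-restriction* leaves each Boolean variable free with probability $p$, and otherwise fixes it to a uniform bit, independently. A $p$-restriction followed by an independent $p'$-restriction is a $pp'$-restriction.

**Switching several lists.** We need a variant of the switching lemma. Its proof is Razborov's encoding argument, in the weighted form of Thapen (2022).

**Lemma 1.** *Consider $Q$ finite ordered lists of conjunctions, each with at most $w$ literals. Suppose that every assignment satisfies some conjunction of each list. Let $p=1/(32wQ)$. After a $p$-restriction, except with probability $2^{-D}$, one decision tree of depth at most $D$ finds the first satisfied conjunction of every list.*

*Proof.* Given the restriction $\rho$, process the lists in turn. In the current list, take the first conjunction not yet falsified and query all its unassigned variables. If it is satisfied, go to the next list. Otherwise repeat.

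Call $\rho$ bad if some branch makes at least $D$ queries. Fix such a branch and keep its first $D$ queries. They form nonempty blocks, coming from conjunctions $C_1,C_2,\dots$, and only the last block can be incomplete. Extend $\rho$ to $\rho^*$ by giving each variable of block $j$ the value that satisfies its literal in $C_j$.

For each of these $D$ variables, write down its list, its place in its conjunction, its value on the branch, and whether it ends a block. There are at most $(4wQ)^D$ such codes.

The code and $\rho^*$ determine $\rho$. Indeed, suppose that the blocks before $j$ have been found and reset to their values on the branch. In the list named by the code, all conjunctions before $C_j$ are then falsified, and $C_j$ is not. This identifies $C_j$, and the code identifies block $j$. Freeing all the blocks recovers $\rho$.

Finally, $\mathbb P(\rho)=\big(\frac{2p}{1-p}\big)^D\mathbb P(\rho^*)$. Summing over the codes, the bad restrictions have probability at most $\big(\frac{8pwQ}{1-p}\big)^D\le2^{-D}$. ∎

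## B Proof of Proposition 3

Let $m=D/3$. Generate the input as $x_i=\omega_i\bmod M$, where the $\omega_i$ are independent uniform $m$-bit integers. Each $x_i$ is within $M2^{-m}\le N^{-3}$ of uniform in total variation.

**Decision trees.** The records of layer $0$ have decision trees of depth $m\le D$ in the bits of $\omega$. Suppose that, under the current restriction, all records of layer $t-1$ have trees of depth at most $D$.

Fix a position $i$ and a head. For every tuple $J$ with $j_1=i$, form all consistent conjunctions of one branch from each of its $k$ trees. Each has at most $kD$ literals and determines $Z_J^{t-1}$. List all these conjunctions in decreasing order of the tuples they determine. The first satisfied one gives the winner.

Apply Lemma 1 to the $Q$ lists of each position, with $p=1/(32kDQ)$. By induction, after a $p^t$-restriction, all records of layer $t$ have trees of depth at most $D$, except with probability $tN2^{-D}$.

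**Fourier degree.** Let $f(\omega)$ be the one-hot encoding of $Z$. Its Fourier–Walsh coefficients satisfy $\sum_U\|\hat f(U)\|^2=1$. Let $\mathcal U$ be a random set of bits with law $\|\hat f(U)\|^2$. For a restriction $\rho$ with a given free set $I$, averaging over the fixed bits gives
$$
\mathbb E\,\|\widehat{f_\rho}(V)\|^2=\sum_{U\cap I=V}\|\hat f(U)\|^2\qquad(V\subset I).
$$
A tree of depth $D$ has Fourier degree at most $D$, and the degree never exceeds $Nm$. By Jensen's inequality,
$$
p^{2t}\,\mathbb E|\mathcal U|^2\le\mathbb E|\mathcal U\cap I|^2\le D^2+(Nm)^2\,tN\,2^{-3m}\le2D^2 .
$$
The last step uses that $N^3$, $m^2$ and $t$ are each at most $2^m$.

**Sensitivity.** Let $\mathbb E_a$ average over $\omega_a$, and set $\mathcal L=\sum_a(\mathrm{Id}-\mathbb E_a)$. The sensitivity of $Z$ to resampling the $\omega_a$ equals $\langle f,\mathcal Lf\rangle$, which is at most $\|\mathcal Lf\|$. The operator $\mathcal L$ multiplies $\hat f(U)$ by the number of integers $\omega_a$ having a bit in $U$, and this number is at most $|U|$. The second moment of this sensitivity is thus at most $\mathbb E|\mathcal U|^2\le2D^2p^{-2t}$.

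This second moment is a sum of $N^2$ probabilities, each involving $N+2$ independent points. Making these points exactly uniform changes it by at most $N^2(N+2)N^{-3}\le2$. Hence $\mathbb E\,\sigma_Z^2\le4D^2p^{-2t}=K_t^2$. ∎

## C Proof of Theorem 3

**The kernel.** The construction is based on polynomial secret sharing (Shamir, 1979). Let $\mathbb F$ be the field with $N$ elements, and let $\chi$ be a nontrivial additive character, which takes values $\pm1$. Identify $\{0,1\}^d$ with $\mathbb F^2$.

For $k+1$ points with distinct first coordinates, let $\kappa$ be $\chi$ of the coefficient of $X^k$ in their interpolating polynomial. Set $\kappa=0$ on other tuples of vertices. This function is $2$-Lipschitz, and it extends to the cube with the same constant and with values in $[-1,1]$.

Index positions by $\mathbb F$. To a polynomial $P$ of degree at most $k$, with coefficient $P_k$ on $X^k$, associate the cloud $x_u=(u,P(u))$, of law $\alpha_P$. Then
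$$
\mathcal F(\alpha_P)=\chi(P_k)\prod_{j=1}^k(1-j/N),
$$
and the product exceeds $1/2$.

**A variance bound.** Let $\lambda$ be the uniform law on $\mathbb F^2$. Fix a point $\xi$ with first coordinate $u_1$, and draw $P$ uniformly among the polynomials whose graph contains $\xi$. We claim that every $G:(\mathbb F^2)^{k-1}\to\mathbb B$ satisfies
$$
\mathbb E\,\Big\|\int G\,\mathrm d\alpha_P^{\otimes(k-1)}-\int G\,\mathrm d\lambda^{\otimes(k-1)}\Big\|^2\le\frac{2k^2}N. \tag{3}
$$

For $\mathbf u=(u_2,\dots,u_k)$, set $\phi_{\mathbf u}(P)=G(\mathbf u,P(\mathbf u))-\mathbb E_{\mathbf v}G(\mathbf u,\mathbf v)$ if $u_1,\dots,u_k$ are distinct, and $\phi_{\mathbf u}=0$ otherwise. Here $\mathbf v$ is uniform. The difference in (3) is within $k^2/N$ of $\mathbb E_{\mathbf u}\phi_{\mathbf u}(P)$.

The polynomial $P$ ranges over a coset of $V=\{R:\deg R\le k,\ R(u_1)=0\}$. Expand $\phi_{\mathbf u}$ in the characters $\chi\circ\ell$, with $\ell\in V^*$. This function has mean zero and second moment at most $1$. It is invariant under adding multiples of $\Pi_{\mathbf u}=\prod_{j=1}^k(X-u_j)$. So $\hat\phi_{\mathbf u}(\ell)$ vanishes unless $\ell\ne0$ and $\ell(\Pi_{\mathbf u})=0$.

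For $\ell\ne0$, the map $\mathbf u\mapsto\ell(\Pi_{\mathbf u})$ is a nontrivial combination of the elementary symmetric polynomials in $\mathbf u$. By the Schwartz–Zippel lemma, it vanishes with probability at most $k/N$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\mathbb E_P\|\mathbb E_{\mathbf u}\phi_{\mathbf u}\|^2=\sum_{\ell\ne0}\|\mathbb E_{\mathbf u}\hat\phi_{\mathbf u}(\ell)\|^2\le\frac kN\sum_\ell\mathbb E_{\mathbf u}\|\hat\phi_{\mathbf u}(\ell)\|^2\le\frac kN .
$$
The left side of (3) is therefore at most $2k/N+2k^4/N^2\le2k^2/N$.

**A reference run.** Assign reference states and messages to every point of $\mathbb F^2$ by running the network with its averages taken over $\lambda^{\otimes(k-1)}$. A point uses its first coordinate as its position. These quantities do not depend on $P$.

Call a point $\xi$ of the graph of $P$ *atypical* if, for some layer and head, the average over $\alpha_P^{\otimes(k-1)}$ computed from the reference states differs from the reference message of $\xi$ by more than $\tau/2$. By (3), a uniform incident pair $(P,\xi)$ is atypical with probability at most $\varepsilon=8k^2LH/(N\tau^2)$.

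Call the pair *good* if $\xi$ is typical and at most a fraction $\tau/(4k)$ of the graph is atypical. By Markov's inequality, a pair fails to be good with probability at most $\varepsilon+4k\varepsilon/\tau\le5k\varepsilon/\tau$.

For a good pair, deliver the reference messages to typical points and the exact averages to the others. Typical points then keep their reference states. At most a fraction $\tau/4$ of the tuples of partners contains an atypical point, and these tuples shift an average by at most $\tau/2$. This is therefore a $\tau$-run, and its output at $\xi$ does not depend on $P$.

If $5k\varepsilon/\tau<1/2$, some $\xi$ forms a good pair with more than half of the polynomials through it. Exactly half of these polynomials have each sign $\chi(P_k)$. One output would then be within $1/2$ of two numbers more than $1$ apart, which is impossible. Hence $5k\varepsilon/\tau\ge1/2$, which is the claimed bound. ∎

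## D Proof of Theorem 4

**Upper bound.** Store the value of each gate at its leftmost leaf, and evaluate one level per layer. For an OR gate, restrict the mask to its children. Give true children weight $4w$ and value $1$, and false children weight $1$ and value $-1$. Errors of size $1/2$ do not change the sign of the message. AND gates are dual.

**Lower bound.** We use the following consequence of Theorem 1 of Rossman, Servedio and Tan (2015). For each fixed $\delta\ge2$, there is $\eta>0$ such that, for infinitely many $w$, some read-once formula on $w$ variables with $\delta$ alternating levels has this property: no unbounded fan-in AND/OR circuit over the literals, of depth $\delta-1$ and size at most $2^{w^\eta}$, agrees with it on a fraction $2/3$ of the inputs.

Take $\delta=3(L+1)$. Duplicate subformulas so that every gate has fan-in $w$, and cut the formula into three slabs of $L+1$ levels. Each piece is $\mathrm{Tree}_{L+1,w}$ or its dual, which is obtained by negating the inputs and the output.

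Suppose that a network of order $k$ and depth $L$ computes this tree $\tau$-stably. We may assume $H\le N$. Using masks, run a copy on each piece, and threshold the outputs between slabs. This computes the whole formula $\tau$-stably, with depth $3L$ on $w^\delta$ positions. By Proposition 2 and averaging, a deterministic selection network of depth $3L$, with $Q=O(H\tau^{-2}\log w)$ heads, is correct on at least $2/3$ of the assignments of the $w$ variables.

Each of its records consists of at most $K=(kQ+1)^{3L}$ positions and bits, so it takes $\exp(O(K\log w))$ values. We claim that every Boolean function of at most $k$ records of layer $t$ has circuits of depth $t+2$ and size $\exp(O(K\log w))$, with either top gate. This is clear for $t=0$.

For the induction step, the event $\{Z_i^t=\zeta\}$ says that the tuples stored in $\zeta$ are present and that no competitor exceeds them. It is a conjunction of $O(Qw^{\delta k})$ conditions, each on at most $k$ records of layer $t-1$. Using circuits with a top AND gate for these conditions, it has depth $t+1$. A function of $k$ records is a disjunction of conjunctions of such events, so it has depth $t+2$. Applying this to its negation gives the other top gate. Each step multiplies the size by $\exp(O(K\log w))$, which proves the claim.

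The output thus has a circuit of depth $3L+2=\delta-1$. It follows that $(kQ+1)^{3L}\log w=\Omega(w^\eta)$. Since $N=w^{L+1}$, this gives $H\tau^{-2}\ge N^c$ for some $c>0$ and all sufficiently large $w$ in the sequence. ∎
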